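# THE PROBABILITY OF INCREASING THE WEIGHT OF ALL MINIMUM SPANNING TREES IN HIGHLY CONNECTED GRAPHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that each edge of a simple graph receives an independent exponential budget and spends it on increasing its weight, at a convex piecewise linear cost. We study the probability that the minimum spanning trees reach a target weight. We determine its exponent through a concave program, provided that the slopes are small compared with the strength of the graph and the breakpoints are at most a constant times the inverse strength. This covers identically distributed exponential weights on every sequence of simple graphs whose edge connectivity tends to infinity. The same formula gives the lower tail, away from its superexponential range.

**Keywords:** Random minimum spanning trees, large deviations, strength of a graph, packing spanning trees.

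## 1. Introduction

Let $G=(V,E)$ be a simple connected graph with $n\ge2$ nodes. Giving the weight $t\ge 0$ to an edge $e$ costs $c_e(t)$. The function $c_e$ is nondecreasing, convex and piecewise linear, it vanishes up to the original weight of $e$, and its last slope is $d_e>0$. Let $L(w)$ be the weight of a minimum weight spanning tree (MWST). Frederickson and Solis-Oba [10], for linear costs, and Baïou and Barahona [1], for convex costs, showed how to compute
$$C(\lambda)=\min\Big\{\sum_e c_e(w_e): L(w)\ge\lambda\Big\}.$$
This measures how well the network resists a planned increase. We ask how well it resists a random one. Each edge spends an independent exponential budget of mean one, so that the weights are independent and
$$P(w_e>t)=e^{-c_e(t)}. \tag{1}$$
Our problem is to find the exponent of $P(L\ge\lambda)$.

We shall see that $C(\lambda)$ is the answer when $C(\lambda)/n\to\infty$. Typical values of $L$ have $C(L)=O(n)$, and at this scale a different program is needed. Let $\theta\ne0$. For a bounded random variable $\tau\ge0$ with quantile function $Q_\tau$, and for an edge $e$, put
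$$S(\tau)=-\frac1\theta\int_0^1\log\Big(\frac1{1-z}\int_z^1e^{-\theta Q_\tau(y)}dy\Big)dz,\qquad g_e(t)=\int_0^te^{-\theta(t-y)}c_e(y)\,dy.$$
Our program is
$$F(\theta)=\sup\Big\{\sum_{v\in V}S(\tau_v)-\sum_{uv\in E}\mathbb E\,g_{uv}\big(\max(\tau_u,\tau_v)\big)\Big\}, \tag{2}$$
over independent bounded variables $\tau_v\ge0$. For $\theta>0$ the objective is concave in the quantile functions, because $S$ is concave in $Q_\tau$ and $g_e$ is convex and nondecreasing.

The *strength* [7] is $\sigma=\min d(\delta(\mathcal P))/(|\mathcal P|-1)$. Here $\mathcal P$ ranges over the partitions of $V$ with at least two parts, and $\delta(\mathcal P)$ is the set of edges between parts. Define
$$R^+(\lambda)=\sup_{0\le\theta\le\sigma}\theta(\lambda-F(\theta)),\qquad R^-(\lambda)=\sup_{\theta\le0}\theta(\lambda-F(\theta)),$$
where $\theta F(\theta)=0$ at $\theta=0$. Call an instance *$(B,\eta)$-spread* if all breakpoints are at most $B/\sigma$ and $d_e\le\eta\sigma$ for all $e$.

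Our main result, Theorem 4, says that for such instances, with $B$ fixed and $\eta\to0$,
$$-\log P(L\ge\lambda)=(1+o(1))R^+(\lambda)+o(n),$$
uniformly in the instance and in $\lambda$. It also gives $-\log P(L\le\lambda)=R^-(\lambda)+o(n)$ whenever $P(L\le\lambda-n/(B\sigma))\ge e^{-Bn}$. We assume no regularity, density, expansion or upper bound on the degrees. For example, every $k$-edge-connected simple graph with identically distributed exponential weights is $(1,2/k)$-spread. Graphs of bounded degree are not covered.

Frieze [11] found the typical value of $L$ on complete graphs. This was extended to regular graphs in [4, 12] and to dense graphs in [13]. On complete graphs both tails have exponents of order $n$, see Flaxman [8], and they were studied numerically in [20]. We know of no earlier determination of the exponents on general graphs. With a single weight threshold, our exponential moments become random-cluster partition functions. These were evaluated on complete graphs in [5], and for Potts models on graphs of large degree in [3].

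Section 2 compares the probability with $C(\lambda)$. Section 3 introduces a rooted problem, and Section 4 solves it approximately. Section 5 derives the tail exponents and applies them to regular graphs.

We close this section with notation. Let $\mathcal P_t$ be the partition into components formed by the edges of weight at most $t$, and let $k(t)=|\mathcal P_t|$. Then $L=\int_0^\infty(k(t)-1)\,dt$. We write
$$L_T=\int_0^T(k(t)-1)\,dt,\qquad \Lambda(\theta)=\log\mathbb E e^{\theta L},\qquad\Lambda_T(\theta)=\log\mathbb E e^{\theta L_T}.$$
The value of (2) under the restriction $\tau_v\le T$ is $F_T(\theta)$. The functional $S$ is monotone, $S(0)=0$, and $S(\tau+a)=S(\tau)+a$. Hence $0\le F_T\le nT$. By $\Gamma_k$ we mean a sum of $k$ independent exponential variables of mean one. A $(B,\eta)$-spread instance has $n>1/\eta$, because $\sigma\le(n-1)\max_e d_e$.

## 2. The probability of an increase and the linear program

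We run Kruskal's algorithm as a process in the threshold $t$, as Kulkarni [14] did for exponential weights.

**Lemma 1.** *Given the process up to time $T$, the variable $\int_T^\infty\sum_{e\in\delta(\mathcal P_t)}c_e'(t)\,dt$ has the law of $\Gamma_{k(T)-1}$.*

*Proof.* Let $a$ be $T$ or a later merging time. Given the past, the weights in $\delta(\mathcal P_a)$ are independent, with tails $e^{-(c_e(t)-c_e(a))}$. If $a'$ is the next merging time, then $\sum_{e\in\delta(\mathcal P_a)}(c_e(a')-c_e(a))$ is therefore exponential of mean one and independent of the past. There are $k(T)-1$ further merges. □

**Theorem 1.** *For every instance and every $\lambda$,*
$$e^{-C(\lambda)}\le P(L\ge\lambda)\le P(\Gamma_{n-1}\ge C(\lambda)).$$

*Proof.* If $w^*$ attains $C(\lambda)$, the event $w\ge w^*$ has probability $e^{-C(\lambda)}$. For the second inequality, let $\rho_e$ be the time at which the ends of $e$ are merged. The weights $\rho$ and $w$ define the same partitions, so $L(\rho)=L(w)$. By Lemma 1 with $T=0$, the cost of $\rho$ has the law of $\Gamma_{n-1}$. □

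For $C\ge n-1$ we have $P(\Gamma_{n-1}\ge C)\le e^{-C}(eC/(n-1))^{n-1}$. Thus $-\log P(L\ge\lambda)\sim C(\lambda)$ when $C(\lambda)/n\to\infty$.

Suppose now that $T$ is at least the largest breakpoint. Then the integrand in Lemma 1 is at least $\sigma(k(t)-1)$. So, given the process up to $T$,
$$L-L_T\ \text{ is stochastically at most }\ \Gamma_{k(T)-1}/\sigma,\qquad\text{and}\qquad k(T)-1\le L_T/T. \tag{3}$$

**Lemma 2.** *Let $0<\epsilon\le1/2$ and $B\ge1$. There is $T=T(\epsilon,B)$ with the following property. If all breakpoints are at most $B$ and $\sigma\ge1-\epsilon/2$, then $|\Lambda(\theta)-\Lambda_T(\theta)|\le\epsilon n$ for $-B\le\theta\le1-\epsilon$.*

*Proof.* Put $a=1-\epsilon/2$ and take $T\ge B$. By (3), for either sign of $\theta$, the number $\Lambda(\theta)$ lies between $\Lambda_T(\theta)$ and $\Lambda_T(\theta')$, where
$$\theta'=\theta+\frac1T\log\frac a{a-\theta}.$$
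By (3) at time $B$, we have $\Lambda_T(a-\epsilon/8)\le n(B+\log(8/\epsilon))$. The function $\Lambda_T$ is convex, nondecreasing, and zero at zero. So its slope on $(-\infty,a-\epsilon/4]$ is at most $(8n/\epsilon)(B+\log(8/\epsilon))$. Finally, $\theta'-\theta\to0$ uniformly as $T\to\infty$. □

## 3. A related problem with a root

In Sections 3 and 4, $G$ is any simple graph. The costs need only be continuous and nondecreasing, with $c_e(0)=0$ and $c_e(T)\le\eta\le1$. We fix $\epsilon,B,T>0$ and assume $\epsilon/T\le|\theta|\le B$.

### 3.1. Rounding the weights

Choose a positive integer $\ell$, and put $\Delta=T/\ell$ and $t_j=j\Delta$ for $0\le j\le\ell$. Define
$$\varphi_j(t)=\frac{1-e^{-\theta(t-t_j)^+}}{\theta},\qquad a_{ej}=c_e(t_{j+1})-c_e(t_j),\qquad \hat g_e=\sum_{j<\ell}a_{ej}\varphi_j.$$
On $[0,T]$ each $\varphi_j$ is nondecreasing, with values in $[0,D]$, where $D=Te^{BT}$.

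Let $\hat F$ be the value of (2) when $g_e$ is replaced by $\hat g_e$ and the $\tau_v$ take values in $\{t_0,\dots,t_\ell\}$. Integration by parts gives $g_e(t)=\int_0^t\theta^{-1}(1-e^{-\theta(t-y)})\,dc_e(y)$. Hence $g_e(t)\le\hat g_e(t)\le g_e(t+\Delta)$ on $[0,T]$, and $\hat g_e(0)=0$. Replacing each $\tau_v$ by $(\Delta\lfloor\tau_v/\Delta\rfloor-\Delta)^+$, we obtain
$$F_T-2\Delta n\le\hat F\le F_T. \tag{4}$$

We represent the law of $\tau_v$ on the grid by the numbers $x_{vj}=\mathbb E\varphi_j(\tau_v)$, $0\le j<\ell$. This affine map is injective, since $\varphi_j(t_i)>0$ exactly when $i>j$. Let $X$ be the resulting polytope of vectors $x$. Write
$$S(x)=\sum_vS(\tau_v),\qquad H(x)=\sum_{uv\in E}\mathbb E\,\hat g_{uv}(\max(\tau_u,\tau_v)),$$
so that $\hat F=\sup_X(S-H)$.

The function $\varphi_j(\max(t_i,t))$ equals $\varphi_j(t)$ if $i\le j$, and it equals $\varphi_j(t_i)+e^{-\theta(t_i-t_j)}\varphi_i(t)$ if $i>j$. Thus, with the other laws fixed, $H$ is affine in $x_v$ with nonnegative coefficients. Changing one node at a time, we find a number $A$, depending on the instance, such that for all $\kappa\ge0$
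$$x,y\in X,\quad x\le y+\kappa\mathbf 1\quad\Longrightarrow\quad H(x)\le H(y)+A\kappa. \tag{5}$$

### 3.2. Adding a root

Add a node $r$, joined to every node by a permanent edge of weight $T$. Let $0\le s\le1$ and $h=(h_{vj})\ge0$. For each $j<\ell$, take independent Poisson numbers of edges of weight $t_j$, with mean $sa_{ej}$ for the copies of $e\in E$ and mean $h_{vj}$ for the copies of $rv$. An edge together with a weight is called a *type*.

Let $M$ be the weight of an MWST of this multigraph, and put
$$f(s,h)=\theta^{-1}\log\mathbb E e^{\theta M}\in[0,nT].$$
At $(s,h)=(1,0)$, the variable $M$ has the law of $L_T+T$ computed with the weights (1) rounded down to the grid. Hence
$$|f(1,0)-\theta^{-1}\Lambda_T(\theta)-T|\le\Delta n. \tag{6}$$

We write $\langle\cdot\rangle$ for expectations and probabilities under the measure with density proportional to $e^{\theta M}$. Let $\rho_{uv}$ be the least $t\ge0$ such that $u$ and $v$ are joined by a path of edges of weight at most $t$, and let $\rho_v=\rho_{rv}$. A new edge $uv$ of weight $t_j$ lowers $M$ by $(\rho_{uv}-t_j)^+$. The derivative of an expectation in a Poisson mean is the expected effect of one new copy. Therefore
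$$\frac{\partial f}{\partial h_{vj}}=-\langle\varphi_j(\rho_v)\rangle,\qquad\frac{\partial f}{\partial s}=-\sum_{uv\in E}\langle\hat g_{uv}(\rho_{uv})\rangle. \tag{7}$$
In particular, $-\nabla_hf$ belongs to $X$ and represents the laws of the $\rho_v$.

**Lemma 3.** *The function $f(s,h)$ is convex in $h$.*

*Proof.* Suppose $\theta>0$, and put $q=e^{\theta\Delta}>1$. Then $e^{\theta M}=\prod_{j<\ell}q^{N_j}$, where $N_j$ counts the components at threshold $t_j$ that miss $r$. Condition on the edges inside $V$. We have
$$q^{N_j}=\sum_{\mathcal C}(q-1)^{|\mathcal C|}\,\mathbf 1[\text{no root edge of weight}\le t_j\text{ meets a member of }\mathcal C],$$
where $\mathcal C$ ranges over the families of components formed by those edges at threshold $t_j$. So $\mathbb Ee^{\theta M}$ is a nonnegative combination of exponentials of linear functions of $h$, and its logarithm is convex.

For $\theta<0$ we use two published results.

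* Let $\omega(I)$ be the maximum weight of an independent subset of $I$ in a matroid with nonnegative weights. This function is M$^\natural$-concave [18]. In particular, if $|I|=|J|$ and $i\in I\setminus J$, then $\omega(I)+\omega(J)\le\omega(I-i+j)+\omega(J+i-j)$ for some $j\in J\setminus I$.
* Let $\nu$ be a real function on the nonnegative integer vectors with sum $N$. Suppose that whenever $\beta_i>\gamma_i$ there is $j$ with $\beta_j<\gamma_j$ and $\nu(\beta)+\nu(\gamma)\ge\nu(\beta-e_i+e_j)+\nu(\gamma+e_i-e_j)$. Then, for $0<q\le1$, the polynomial $\sum_\beta q^{\nu(\beta)}z^\beta/\beta!$ is log-concave on the positive orthant [6, Theorems 3.14 and 2.30].

Add a type $0$ consisting of loops, and let $\nu(\beta)$ be the value of $M$ with $\beta_i$ copies of type $i$. Then $nT-\nu(\beta)$ is the maximum weight of a forest among these copies, for the weights $T-t_j$. Apply the first result to the sets formed by the first $\beta_i$ copies, and by the first $\gamma_i$ copies, of each type $i$. This gives the hypothesis of the second result.

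Let $\mu_i$ be the Poisson means. Take $q=e^\theta$, $z_i=\mu_i/N$ and $z_0=1-\sum_i\mu_i/N$. The polynomial times $N!$ is then $\mathbb Ee^{\theta M}$ for multinomial counts. Letting $N\to\infty$, we see that $\log\mathbb Ee^{\theta M}$ is concave in $\mu$ for Poisson counts. Divide by $\theta$. □

### 3.3. The case without edges

**Lemma 4.** *The function $S$ is continuous and concave on $X$, and*
$$f(0,h)=\max_{x\in X}\,[S(x)-h\cdot x].$$

*Proof.* At $s=0$ the nodes are independent, so it suffices to consider one node. For a variable $\tau$ on the grid, put $p_i=\mathbb E[e^{-\theta\tau};\tau\ge t_i]$, $p_{\ell+1}=0$, and $p(z)=\int_z^1e^{-\theta Q_\tau(y)}dy$. On the interval where $Q_\tau=t_i$ we have $dz=-e^{\theta t_i}dp$. Hence
$$\theta S(\tau)=-\int_0^1(1+\log p(z))\,dz=-\sum_{i=0}^{\ell}e^{\theta t_i}(p_i\log p_i-p_{i+1}\log p_{i+1}). \tag{8}$$
This proves continuity.

Now take $x=-\nabla_hf(0,h)$. By (7), $\tau$ has the law of $\rho_v$ under $\langle\cdot\rangle$, so $\log p_i=-\theta f(0,h)-\sum_{j<i}h_j$ for $i\le\ell$. Substitute this in (8). The coefficient of $\theta f(0,h)$ is one, and the coefficient of $h_j$ is
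$$\sum_{i>j}e^{\theta t_i}(p_i-p_{i+1})-e^{\theta t_j}p_{j+1}=\theta x_j.$$
Thus $S(x)=f(0,h)+h\cdot x$. By Lemma 3, this equals $\min_{h'\ge0}[f(0,h')+h'\cdot x]$.

Every law with full support arises in this way, with $h_j=\log(p_j/p_{j+1})$. So on these laws $S$ is concave and $S(x)\le f(0,h')+h'\cdot x$ for all $h'\ge0$. Both properties extend to $X$ by continuity. □

## 4. Adding the edges

We show that $f$ nearly satisfies $\partial_sf=-H(-\nabla_hf)$, and then compare $f$ with Hopf's formula for this equation. The use of such equations for mean-field models is explained in Mourrat [15], and the concavity argument in Lemma 8 follows Bardi and Evans [2]. Here there are $n\ell$ variables, so the estimates must be uniform in the graph.

Fix $\alpha>0$. The letter $K$ denotes positive constants that depend only on $\epsilon,B,T,\ell,\alpha$. For $j<\ell$, put
$$b^j_e=\hat g_e(t_{j+1})-\hat g_e(t_j),\qquad\pi^j_{uv}=\langle\rho_{uv}\le t_j<\rho_v\rangle,$$
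with $b^j_{uv}=0$ if $uv\notin E$. The matrix $\pi^j$ is symmetric, and $0\le b_e^j\le K\sum_{i\le j}a_{ei}\le K\eta$.

**Lemma 5.** *If $h\ge\alpha\mathbf 1$ and $s>0$, then for all $v$ and $j$*
$$\sum_u\pi^j_{uv}\le K,\qquad\sum_{e\in E}b^j_e\langle\rho_e>t_j\rangle\le Kn/s.$$

*Proof.* Consider a type with mean $\mu$, and an event $Y$. Let $N$ count the copies of this type whose individual removal leaves a multigraph in $Y$. A Poisson variable $Z$ of mean $\mu$ satisfies $\mathbb E[Z\psi(Z-1)]=\mu\,\mathbb E\psi(Z)$, and one edge changes $M$ by at most $T$. Hence $\langle N\rangle\ge\mu e^{-BT}\langle Y\rangle$.

First take the types $(ru,t_0)$, with $Y=\{\rho_{uv}\le t_j<\rho_v\}$, and sum over $u$. Each copy counted is a root edge lying on every path from $v$ to $r$ at threshold $t_j$. There is at most one such edge.

Next take the types $(e,t_i)$ with $i\le j$, and $Y=\{\rho_e>t_j\}$. Each copy counted is a bridge at threshold $t_j$. There are at most $n$ bridges. □

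**Lemma 6.** *Let $h\ge\alpha\mathbf 1$, $s>0$ and $x=-\nabla_hf(s,h)$.*

*(a) If $\theta>0$, then $\partial_sf+H(x)\ge0$.*

*(b) If $\theta<0$, or if $\nabla_h^2f\preceq(D/\alpha)I$ at $(s,h)$, then $|\partial_sf+H(x)|\le K_0n\sqrt{\eta/s}$. Here $K_0>0$ depends only on $\epsilon,B,T,\ell,\alpha$.*

*Proof.* Let $\Sigma^j$ be the covariance matrix of the indicators of the events $\rho_v>t_j$ under $\langle\cdot\rangle$. By (7),
$$\partial_sf+H(x)=\sum_j\sum_{uv\in E}b^j_{uv}\big(\langle\rho_{uv}\le t_j\rangle-\langle\rho_u\le t_j\rangle\langle\rho_v\le t_j\rangle\big)=\sum_j\sum_{uv\in E}b^j_{uv}(\Sigma^j_{uv}+\pi^j_{uv}). \tag{9}$$

The number of components is a supermodular function of the edge set, so $M$ is supermodular in the set of types present. For $\theta>0$ the measure $\langle\cdot\rangle$ is thus log-supermodular. Under such a measure decreasing events are positively correlated [9]. This proves (a).

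For (b), we first bound the operator norm of $\Sigma^j$. Add copies of $ru$ and $rv$ of weight $t_j$, allowing $u=v$. Together they lower $M$ by $(\rho_u-t_j)^++(\rho_v-t_j)^+$, unless at some threshold $u$ and $v$ share a component that misses $r$. Differentiating twice, we get
$$\frac{\partial^2f}{\partial h_{uj}\partial h_{vj}}=\theta\,\mathrm{Cov}\big(\varphi_j(\rho_u),\varphi_j(\rho_v)\big)+O^j_{uv},\qquad|O^j_{uv}|\le K\sum_{i<\ell}\pi^i_{uv}.$$
The matrix $O^j$ is symmetric, and Lemma 5 bounds its absolute row sums. So $\|O^j\|\le K$.

It follows that the covariance matrix of the $\varphi_j(\rho_v)$ has norm at most $K$. For $\theta>0$ this uses the assumed upper bound on the Hessian. For $\theta<0$ it uses the lower bound $\nabla_h^2f\succeq0$ from Lemma 3. On the grid,
$$\mathbf 1[t>t_j]=\big(\varphi_j(t)-e^{-\theta\Delta}\varphi_{j+1}(t)\big)/\varphi_0(\Delta),$$
and therefore $\|\Sigma^j\|\le K$.

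Fix $j$ and drop the superscript. We have $\sum_u\Sigma_{uv}^2\le\|\Sigma\|\Sigma_{vv}\le K\langle\rho_v>t_j\rangle$. Two applications of the Cauchy–Schwarz inequality give
$$\sum_{u,v}b_{uv}|\Sigma_{uv}|\le K\sum_v\Big(\eta\sum_ub_{uv}\langle\rho_v>t_j\rangle\Big)^{1/2}\le K\Big(\eta n\sum_{u,v}b_{uv}\langle\rho_v>t_j\rangle\Big)^{1/2}.$$
Since $\langle\rho_v>t_j\rangle\le\langle\rho_{uv}>t_j\rangle+\pi_{uv}$, Lemma 5 bounds the last sum by $Kn/s$. It also gives $\sum_{u,v}b_{uv}\pi_{uv}\le K\eta n$. Now (b) follows from (9). □

Put $\chi(s)=4K_0n\sqrt{\eta s}$, so that $\chi'(s)=2K_0n\sqrt{\eta/s}$. In the next two proofs, $\kappa>0$ satisfies $A\kappa<K_0n\sqrt\eta$.

**Lemma 7.** $f(1,0)\ge\hat F-D\ell\alpha n-\chi(1)$.

*Proof.* Fix $y\in X$, and minimize
$$f(s,h)+h\cdot(y+\kappa\mathbf 1)+sH(y)+\chi(s)$$
over $0\le s\le1$ and $h\ge\alpha\mathbf 1$. The minimum is attained, because $f$ is bounded and $y+\kappa\mathbf 1>0$.

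At a minimizer put $x=-\nabla_hf$. Every coordinate of $h$ can be increased, so $x\le y+\kappa\mathbf 1$. If $s>0$, then (5) and Lemma 6 show that the derivative in $s$ is at least $K_0n\sqrt{\eta/s}-A\kappa>0$. This is impossible, since $s$ can be decreased.

Thus $s=0$, and by Lemma 4 the minimum is at least $S(y)$. Compare it with the value at $(1,\alpha\mathbf 1)$, use $f(1,\alpha\mathbf 1)\le f(1,0)$, and let $\kappa\to0$. □

**Lemma 8.** $f(1,0)\le\hat F+3D\ell\alpha n+\chi(1)$.

*Proof.* Let
$$U(s,h')=\max_{y\in X}\,[S(y)-sH(y)-h'\cdot y].$$
Then $U\ge0$, $U(1,h')\le\hat F$, and $U(0,\cdot)=f(0,\cdot)$ by Lemma 4. The function
$$W=f(s,h)-U(s,h')-\frac D{2\alpha}\|h-h'\|_2^2-\kappa\mathbf 1\cdot h'-\chi(s)$$
attains a maximum over $0\le s\le1$, $h\ge0$ and $h'\ge2\alpha\mathbf 1$.

At a maximizer put $x=-\nabla_hf(s,h)$. Since $0\le x\le D\mathbf 1$, optimality in $h$ gives $h\ge h'-\alpha\mathbf 1\ge\alpha\mathbf 1$. So $h$ is an interior point, and
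$$x=\frac D\alpha(h'-h),\qquad\nabla^2_hf\preceq\frac D\alpha I. \tag{10}$$

Suppose $s>0$, and let $Y$ be the compact set of maximizers in $U(s,h')$. Move $(s,h')$ in a direction $(-a,z)$ with $a\ge0$ and $z\ge0$. The directional derivative of $W$ is
$$\min_{y\in Y}\big[z\cdot(y-x-\kappa\mathbf 1)-a(\partial_sf+H(y)-\chi'(s))\big],$$
and it is at most zero. By the minimax theorem, there is one probability measure on $Y$ under which the mean of the bracket is at most zero for all such $(a,z)$. Let $\bar y$, $\bar H$ and $\bar S$ be the means of $y$, $H(y)$ and $S(y)$. Then
$$\bar y\le x+\kappa\mathbf 1,\qquad\partial_sf+\bar H\ge\chi'(s).$$
By the concavity of $S$,
$$S(\bar y)-sH(\bar y)\le U(s,h')+h'\cdot\bar y=\bar S-s\bar H\le S(\bar y)-s\bar H.$$
Hence $\bar H\le H(\bar y)\le H(x)+A\kappa$, and $\partial_sf+H(x)\ge\chi'(s)-A\kappa$. This contradicts Lemma 6(b), which applies by (10).

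Thus $s=0$. By (10), the maximum is at most $f(0,h)-f(0,h')\le D\ell\alpha n$. Compare it with the value at $s=1$ and $h=h'=2\alpha\mathbf 1$. Use $f(1,0)\le f(1,2\alpha\mathbf 1)+2D\ell\alpha n$, and let $\kappa\to0$. □

**Theorem 2.** *For all $\epsilon,B,T>0$ there is $\eta>0$ with the following property. Let $G$ be any simple graph, with continuous nondecreasing costs satisfying $c_e(0)=0$ and $c_e(T)\le\eta$. Then*
$$|\Lambda_T(\theta)+\theta T-\theta F_T(\theta)|\le\epsilon n\qquad\text{for }|\theta|\le B.$$

*Proof.* For $|\theta|<\epsilon/T$ this holds because $L_T+T$ and $F_T$ lie in $[0,nT]$. Otherwise (4), (6) and Lemmas 7 and 8 bound the left side by $Bn(3\Delta+3D\ell\alpha+4K_0\sqrt\eta)$. Choose $\ell$, then $\alpha$, and then $\eta$. □

## 5. Producing the tail exponents

We return to connected graphs and convex piecewise linear costs.

### 5.1. Removing the truncation

Let $G[N]$ have $N$ copies of each node. For each $uv\in E$, join every copy of $u$ to every copy of $v$ by an edge with cost $c_{uv}/N$.

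**Lemma 9.** *The strength of $G[N]$ is at least $(1-1/n)\sigma$. Its truncated program has value $NF_T(\theta)$.*

*Proof.* The strength is the maximum value of a fractional packing of spanning trees with capacities $d$ [16, 19]. Take such a packing of $G$. In each tree choose one edge uniformly at random and replace it by a spanning tree of the corresponding $K_{N,N}$. Replace every other edge by a perfect matching, and permute the copies of each node at random.

The result is a spanning tree of $G[N]$. It uses a given copy of a tree edge with probability at most $n/((n-1)N)$. Multiplying the packing by $1-1/n$ therefore respects the capacities $d_e/N$.

For the second claim, Lemma 4 shows that $S$ is concave under mixtures of laws on any grid. By rounding, the same holds for all laws on $[0,T]$. Replace the laws at the copies of each node by their average. This preserves the edge terms of (2) and does not decrease the sum of the node terms. So all copies may be given the same law. □

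Theorem 2 and Lemma 9 give, for every instance,
$$\theta F_T(\theta)=\lim_{N\to\infty}\frac1N\Lambda_T^{G[N]}(\theta). \tag{11}$$
Consequently $F_T(\theta)$ is nondecreasing and $\theta F_T(\theta)$ is convex. Since $F_T\uparrow F$, the same holds for $F(\theta)$ and $\theta F(\theta)$.

**Theorem 3.** *For $0<\epsilon\le1/2$ and $B\ge1$ there is $\eta>0$ such that every $(B,\eta)$-spread instance satisfies*
$$|\Lambda(\theta)-\theta F(\theta)|\le\epsilon n\qquad\text{for }-B\sigma\le\theta\le(1-\epsilon)\sigma.$$

*Proof.* The statement is invariant under scaling of the weights, so let $\sigma=1$. Take $T$ from Lemma 2. If $\eta\le\epsilon/2$, that lemma applies to $G$ and, by Lemma 9, to every $G[N]$.

For $T'\ge T$, the value $\Lambda_{T'}$ lies between $\Lambda_T$ and $\Lambda$. Thus (11) gives $|\theta F_{T'}-\theta F_T|\le\epsilon n$, and so $|\theta F-\theta F_T|\le\epsilon n$.

On $G$ we have $c_e(T)\le\eta T$ and $n>1/\eta$. For small $\eta$, Theorem 2 therefore gives $|\Lambda_T-\theta F_T|\le2\epsilon n$. The total error is at most $4\epsilon n$. Replace $\epsilon$ by $\epsilon/4$. □

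### 5.2. The two tails

The lower tail needs one more lemma. Let $P_\theta$ have density $e^{\theta L_T-\Lambda_T(\theta)}$ with respect to $P$.

**Lemma 10.** *For $B,T\ge1$ and $0<\alpha\le1$ there are $0<a\le\alpha/T$ and $\eta>0$ with the following property. If $c_e(T)\le\eta$ for all $e$ and $n\ge1/\eta$, then*
$$P_\theta\big(|L_T-\Lambda_T'(\theta)|\le\alpha n\big)\ge\tfrac12\qquad\text{for }-B\le\theta\le-a.$$

*Proof.* Put $K_1=T^2e^{(B+1)T}$ and $a=\alpha/(4K_1)$. Take laws on $[0,T]$ that nearly attain $F_T(\theta)$ and have nonnegative objective. Write $\tau_e=\max(\tau_u,\tau_v)$ for $e=uv$. Since $\theta<0$,
$$\sum_e\mathbb E\int_0^{\tau_e}(\tau_e-y)\,dc_e(y)\le\sum_e\mathbb Eg_e(\tau_e)\le nT.$$

Keep these laws fixed, and let $\psi(z)$ be $z$ times the objective of (2) at parameter $z$. Its node terms are concave in $z$, being integrals of negated logarithms of Laplace transforms. Its edge terms add up to
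$$\sum_e\mathbb E\int_0^{\tau_e}\big(e^{-z(\tau_e-y)}-1\big)\,dc_e(y).$$
Thus $\psi''\le K_1n$ on $[-B-1,0]$.

For $z\le0$ we have $zF_T(z)\le\psi(z)$, with a gap at $z=\theta$ that can be made arbitrarily small. So the second difference of $zF_T(z)$ at $\theta$, with step $a$, is at most $K_1a^2n$. By Theorem 2, for small $\eta$,
$$\Lambda_T(\theta+a)+\Lambda_T(\theta-a)-2\Lambda_T(\theta)\le2K_1a^2n.$$
The two numbers $\Lambda_T(\theta\pm a)-\Lambda_T(\theta)\mp a\Lambda_T'(\theta)$ are nonnegative, so each is at most $2K_1a^2n=a\alpha n/2$. They are the logarithms of the means of $e^{\pm a(L_T-\Lambda_T'(\theta))}$ under $P_\theta$. By Markov's inequality the stated event fails with probability at most $2e^{-a\alpha n/2}$, which is at most $1/2$ for small $\eta$. □

We can now prove the main result.

**Theorem 4.** *For $\epsilon>0$ and $B\ge1$ there is $\eta>0$ such that every $(B,\eta)$-spread instance satisfies the following.*

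*(a) For every $\lambda$,*
$$|\log P(L\ge\lambda)+R^+(\lambda)|\le\epsilon\,(n+R^+(\lambda)).$$

*(b) For every $\lambda$ with $P(L\le\lambda-n/(B\sigma))\ge e^{-Bn}$,*
$$|\log P(L\le\lambda)+R^-(\lambda)|\le\epsilon n.$$

*Proof.* Let $\sigma=1$. We take $\alpha>0$ small in terms of $\epsilon$ and $B$, and then $\eta$ small in terms of $\alpha$ and $B$.

(a) Put $J(\lambda)=-\log P(L\ge\lambda)$. The weight $w_e$ is a concave function of the budget of $e$, and $L$ is concave and nondecreasing in $w$. So $L$ is concave in the budgets, whose joint density is log-concave. Marginals of log-concave functions are log-concave [17], and hence $J$ is convex.

Let $\mathcal P$ attain the strength and let $\lambda\ge0$. Giving the weight $\lambda/(|\mathcal P|-1)$ to the edges of $\delta(\mathcal P)$ shows that $C(\lambda)\le\lambda$. By Theorem 1, $J(\lambda)\le\lambda$. Thus all slopes of $J$ lie in $[0,1]$.

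Suppose $J(\lambda)>0$, and let $\theta_0>0$ be a slope of $J$ at $\lambda$. The supporting line shows that $L$ is stochastically at most $\lambda+(\Gamma_1-J(\lambda))/\theta_0$. For $\theta=(1-\alpha)\theta_0$ this gives
$$\Lambda(\theta)\le\theta\lambda-(1-\alpha)J(\lambda)+\log(1/\alpha).$$
By Theorem 3,
$$R^+(\lambda)\ge(1-\alpha)J(\lambda)-\log(1/\alpha)-\alpha n.$$
This also holds when $J(\lambda)=0$.

Conversely, let $0<\theta\le1$ and $\theta'=(1-\alpha)\theta$. The monotonicity of $F$, Theorem 3 and Markov's inequality give
$$(1-\alpha)\,\theta(\lambda-F(\theta))\le\theta'(\lambda-F(\theta'))\le\theta'\lambda-\Lambda(\theta')+\alpha n\le J(\lambda)+\alpha n.$$
Since $n>1/\eta$, these two bounds prove (a).

(b) Put $B'=4B^2$, and assume $\alpha\le1/(4B)$. The hypothesis gives
$$-\Lambda(-B')/B'\le\lambda-3n/(4B). \tag{12}$$
Theorem 3, used with $\alpha$ and $B'$, then gives $F(-B')\le\lambda$. By monotonicity, parameters below $-B'$ do not contribute to $R^-(\lambda)$. So $R^-(\lambda)$ is within $\alpha n$ of
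$$R=\max_{-B'\le\theta\le0}\,[\theta\lambda-\Lambda(\theta)]\ge0.$$
Markov's inequality gives $P(L\le\lambda)\le e^{-R}$. It remains to prove
$$P(L\le\lambda)\ge\tfrac14e^{-R-3B'\alpha n}. \tag{13}$$

By (3), $\mathbb EL\le(B+1)n$. So (13) is clear if $\lambda>2(B+1)n$. Otherwise take $T=4(B+1)/\alpha$. On the event $L_T\le\lambda-\alpha n$, the conditional mean of $L-L_T$ is at most $\lambda/T\le\alpha n/2$, again by (3). Hence
$$P(L\le\lambda)\ge\tfrac12P(L_T\le\lambda-\alpha n).$$

Take $a$ from Lemma 10, used with $B'$, $T$ and $\alpha$. By convexity, the inequality $L_T\le L$ and (12),
$$\Lambda_T'(-B')\le-\Lambda_T(-B')/B'\le\lambda-2\alpha n.$$
If $\Lambda_T'(\theta)=\lambda-2\alpha n$ for some $\theta\in[-B',-a]$, then Lemma 10 yields
$$P(L_T\le\lambda-\alpha n)\ge\tfrac12e^{\Lambda_T(\theta)-\theta(\lambda-3\alpha n)}\ge\tfrac12e^{-R-3B'\alpha n}.$$
Otherwise $\Lambda_T'(-a)<\lambda-2\alpha n$. Lemma 10 at $\theta=-a$ then gives the lower bound $\frac12e^{\Lambda_T(-a)}\ge\frac12e^{-aTn}\ge\frac12e^{-\alpha n}$. In both cases (13) follows. □

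For costs $c_e(t)=d_et$, Lemma 1 gives $P(L\le yn/\sigma)\ge P(\Gamma_{n-1}\le yn)\ge(1-e^{-y})^n$. So, for any fixed $x>0$, the hypothesis of (b) holds for all $\lambda\ge xn/\sigma$ once $B$ is large enough.

### 5.3. Regular graphs

Define a program with a single law,
$$\Phi(\theta)=\sup_\tau\Big\{S(\tau)-\int_0^1z\,g(Q_\tau(z))\,dz\Big\},\qquad g(t)=\frac{e^{-\theta t}-1+\theta t}{\theta^2}.$$

**Corollary 1.** *Consider connected simple $d$-regular graphs with $d\to\infty$, and independent exponential weights of mean $d$. Suppose that the strength for the capacities $1/d$ tends to $\sigma_*>0$. Then $\sigma_*\le1/2$, and for every $x>0$*
$$-\frac1n\log P(L\ge xn)\to\sup_{0\le\theta\le\sigma_*}\theta(x-\Phi(\theta)),\qquad-\frac1n\log P(L\le xn)\to\sup_{\theta\le0}\theta(x-\Phi(\theta)).$$

*Proof.* The partition into singletons gives $\sigma\le n/(2n-2)$. Here $g_e=g/d$. If $\gamma_v$ is the distribution function of $\tau_v$, then
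$$\mathbb Eg(\max(\tau_u,\tau_v))=\int_0^\infty g'(t)\big(1-\gamma_u(t)\gamma_v(t)\big)dt\ge\int_0^1z\,\big(g(Q_{\tau_u}(z))+g(Q_{\tau_v}(z))\big)dz,$$
because $\gamma_u\gamma_v\le(\gamma_u^2+\gamma_v^2)/2$. Equality holds when the two laws agree. Summing over the edges gives $F=n\Phi$.

The number $\sup_{0\le\theta\le\sigma}\theta(x-\Phi(\theta))$ is nondecreasing in $\sigma$. Since $\Phi$ is nondecreasing, its ratio to $\sigma$ is nonincreasing. So it is continuous for $\sigma>0$. Now apply Theorem 4. □

Thus, among these graphs, the lower tail exponent is universal, and the upper tail exponent depends only on the limiting strength. All $d$-edge-connected $d$-regular graphs have $\sigma_*=1/2$. In particular hypercubes, balanced complete bipartite graphs and complete graphs share both exponents.

Every value $0<\sigma_*<1/2$ also occurs. Delete $\lfloor\sigma_*d/2\rfloor$ disjoint edges from each of two copies of $K_{d+1}$, and match their ends across the copies.

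For these values there is a transition. Theorem 3, applied to complete graphs, shows that $\Phi$ is finite below $1/2$. So the convex function $\theta\Phi(\theta)$ has a finite left derivative $x_*$ at $\sigma_*$. For $x\le x_*$ the upper tail exponent is the same as for $\sigma_*=1/2$. For $x\ge x_*$ it is exactly $\sigma_*(x-\Phi(\sigma_*))$. From that point on, each further unit of weight costs the strength, as it does in the linear program of [1].
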